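\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cD}{\mathcal D}
\newcommand{\cP}{\mathcal P}
\newcommand{\cW}{\mathcal W}
\newcommand{\cV}{\mathcal V}
\newcommand{\cT}{\mathcal T}
\newcommand{\cE}{\mathcal E}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\tnorm}[1]{|\!|\!|#1|\!|\!|}

\title{A Uniformly Convergent Time Multigrid V-Cycle for DG-Discretizations
with Local Time Steps and Changing Meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct a multigrid V-cycle in time for discontinuous Galerkin (DG)
discretizations of parabolic problems on adaptive space-time meshes whose time
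intervals arise by bisection. The spatial operator has to be strongly monotone
and Lipschitz continuous, but it may be nonlinear, nonsymmetric and only
measurable in time. The cycle relaxes each member of a multilevel generating
system once, using spectrally equivalent spatial preconditioners. For a fixed
degree $p\ge1$ in time and a damping parameter below a mesh independent
threshold, we prove that it is a global contraction. The contraction factor does
not depend on the number of levels, the time steps, the final time or the
spatial mesh size. For a fixed spatial space this holds with arbitrary local
time steps, and also for $p=0$. For shape regular finite element meshes that
change in time, it holds if elements of diameter $h$ are refined only over
bisection intervals of length at least $ch^2$, and not next to the region whose
time steps exceed that interval.
\end{abstract}

\noindent\textbf{Key words.} Time parallel methods, multigrid in time,
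DG-discretizations, local time stepping, monotone operators

\smallskip
\noindent\textbf{AMS subject classifications.} 65M55, 65M60, 65F10, 65Y05

\section{Introduction}

Multigrid methods are one of the main tools for solving parabolic problems in
parallel across time. They go back to \cite{Hackbusch,LO,HV}, and
\cite{GWZ} is a recent survey. Gander and Neum\"uller combined DG time stepping
with a block Jacobi smoother and coarsening in time. They obtained smoothing
parameters and two-grid factors by Fourier analysis, first for a scalar equation
\cite{GN14} and then for the heat equation \cite{GN16}. This analysis needs
uniform meshes and constant coefficients. A principal reason for using DG in
time, however, is that step sizes and meshes can be chosen locally
\cite{EJ,Logg}. One would like to know that multigrid in time converges
uniformly, over all levels, on the meshes that adaptivity produces.

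A rigorous analysis for coarsening in space only is given in \cite{Notay}. Mesh
independent bounds are also known for preconditioners of symmetrized or minimal
residual formulations \cite{Andreev,NS,VW,CMS}. Local refinement in space and
time has been reached in that framework \cite{SVW,DSS}, but for minimal residual
discretizations and not for DG time stepping. Strongly monotone problems have
been treated by an outer fixed point iteration around a linear space-time solver
\cite{BSS,ES}. Multilevel methods for locally adapted DG discretizations are in
use \cite{PSS}, but we know of no uniform convergence theorem for them.

We prove such a theorem for the problem
\begin{equation}\label{model}
 \partial_tu+A(t,u)=f\quad\text{in }(0,T),\qquad u(0)=u_0 .
\end{equation}
Here $V$ is a real Hilbert space with norm $\norm\cdot_V$. The time derivative
is taken with respect to a bounded, symmetric, positive semidefinite form
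$(\cdot,\cdot)$ on $V$, with seminorm $\norm\cdot$. The operators
$A(t,\cdot):V\to V'$ are measurable in $t$, both $A(\cdot,0)$ and $f$ lie in
$L^2(0,T;V')$, and for some $0<\mu\le\Lambda$
\begin{equation}\label{mono}
 \langle A(t,v)-A(t,w),v-w\rangle\ge\mu\norm{v-w}_V^2,\qquad
 \norm{A(t,v)-A(t,w)}_{V'}\le\Lambda\norm{v-w}_V .
\end{equation}
We give a V-cycle for the DG equations which contracts every initial error by a
uniform factor, provided the damping parameter is below a mesh independent
threshold. It needs one relaxation per generator and no outer iteration. The
time intervals are obtained by bisection, the degree $p$ is fixed, and two
situations are covered.
\begin{itemize}
\item For a fixed spatial space and $p\ge0$, \emph{arbitrary} nested subspaces
may take smaller and smaller time steps. We need no grading, no CFL condition,
no elliptic regularity and no $H^1$-stability of $L^2$-projections.
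\item For $p\ge1$ the finite element mesh may also change in time, under the
conditions (G1) and (G2) of Section~\ref{sec:fe}. The latter restricts only
the elements that change.
\end{itemize}
The cycle uses the nested time grids of \cite{GN14} with a different smoother,
and we make no claim about the block Jacobi cycle of that paper.

Two observations carry the proof. First, in a suitable multilevel system the DG
time derivative is triangular in the order in which a V-cycle visits the levels,
up to a bounded remainder. Second, the Hilbert transform in time, which is the
usual test function for $H^{1/2}$ estimates \cite{Kaplan,SZ}, has a dyadic
substitute that stays inside locally refined spaces. We also borrow several
ideas. The multiwavelets are those of Alpert \cite{Alpert}, and relaxing each
basis function once is the principle of hierarchical basis multigrid
\cite{BDY}. Reading a triangular sweep as a proximal step in a symmetric metric
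is known from \cite{HY,CW}. Linear convergence from an error bound is in the
spirit of \cite{LT}.

Section~\ref{sec:disc} describes the discretization and Section~\ref{sec:mg}
the V-cycle. Section~\ref{sec:ana} contains the analysis, with the main result
in Theorem~\ref{main}. In Section~\ref{sec:fe} we verify its hypotheses for
adaptive finite element meshes, and we conclude in Section~\ref{sec:con}.

\section{Discretization}\label{sec:disc}

Let $\cD_k$ be the partition of $I_0:=(0,T]$ into $2^k$ intervals of length
$\tau_k:=2^{-k}T$, and let $\cD:=\bigcup_{k\ge0}\cD_k$. An interval
$I=(a_I,b_I]\in\cD_k$ has level $k$, length $\tau_I$, left and right halves
$I_-$ and $I_+$, and, if $k\ge1$, a parent $\hat I$. Unless stated otherwise,
sums over $I$ run over $\cD$.

Functions of time are piecewise polynomials with finitely many dyadic
breakpoints. They are left continuous and vanish outside $I_0$. With
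$[u](t):=u(t^+)-u(t)$, the DG time derivative is the form
\begin{equation}\label{K}
 K(u,v):=\int_0^T(u',v)\,dt+\sum_t\big([u](t),v(t^+)\big)
 =-\int_0^T(u,v')\,dt-\sum_t\big(u(t),[v](t)\big),
\end{equation}
where derivatives are taken piecewise. Averaging the two expressions gives
\begin{equation}\label{accretive}
 K(u,u)=\tfrac12\sum_t\norm{[u](t)}^2\ge\tfrac12\norm{u(T)}^2 .
\end{equation}
We use the same symbol $K$ for scalar functions.

\subsection{The discrete problem}

Let $\cP(I)$ be the polynomials of degree at most $p$ on $I$. Let $\cW(I)$ be
the $L^2$-orthogonal complement of $\cP(I)$ in $\cP(I_-)\oplus\cP(I_+)$. Both
spaces have dimension $p+1$.

To each $I$ we attach two finite dimensional spaces $V_I,Y_I\subset V$, which
are zero above some level $M$. The time step $I$ is bisected for the spatial
functions in $V_I$. The space $Y_{I_0}$ is the basic spatial space, and $Y_I$
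contains the spatial functions that are added on $I$. We set
\begin{equation}\label{X}
 X:=\sum_I\cW(I)\otimes V_I+\sum_I\cP(I)\otimes Y_I,
 \qquad\text{and require}\quad\cP(I)\otimes V_I\subset X\ \text{ for all }I .
\end{equation}
The discrete solution $u^\ast\in X$ is defined by
\begin{equation}\label{dg}
 r(u^\ast;v)=0\quad\forall v\in X,\qquad
 r(u;v):=\int_0^T\langle f-A(t,u),v\rangle\,dt+(u_0,v(0^+))-K(u,v).
\end{equation}
It exists and is unique by \eqref{mono} and \eqref{accretive}.

We speak of the \emph{static case} if $Y_I=\{0\}$ and $V_I\subset V_{\hat I}$
for $I\ne I_0$, and $V_{I_0}\subset Y_{I_0}$. The requirement in \eqref{X} then
follows by induction over the levels. Choosing $V_I\in\{Y_{I_0},\{0\}\}$ gives
DG time stepping on any bisection grid, including the systems of
\cite{GN14,GN16}. Finite element functions supported in subdomains give local
time stepping, and coarser finite element spaces give sparse grids.

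\subsection{General properties}

Let $P_k$ be the $L^2$-projection in time onto $\sum_{I\in\cD_k}\cP(I)$. We
write $\norm u_0^2:=\int_0^T\norm u^2dt$ and
$\norm u_\cV^2:=\int_0^T\norm u_V^2dt$, and we measure errors in
\[
 \norm u_X^2:=\norm u_\cV^2+\norm u_B^2,\qquad
 \norm u_B^2:=\tau_0^{-1}\norm{P_0u}_0^2
 +\sum_{k\ge0}\tau_k^{-1}\norm{(P_{k+1}-P_k)u}_0^2 .
\]
The term $\norm\cdot_B$ is a dyadic version of the $H^{1/2}$ norm in time.

For sequences indexed by $\cD$, $\norm\cdot$ also denotes the $\ell^2$ norm.
Each interval has $2^m$ descendants $m$ levels below it. Hence, by
Cauchy--Schwarz, real sequences $\xi,\zeta$ satisfy
\begin{equation}\label{tree}
 \sum_{J\subset I}\frac{\tau_J}{\tau_I}\,|\xi_I\zeta_J|
 \le\sum_{m\ge0}2^{-m/2}\norm\xi\norm\zeta\le4\norm\xi\norm\zeta ,
\end{equation}
where the first sum runs over all nested pairs.

\begin{lemma}\label{synth}
Let $v=\sum_Iv_I$ be a finite sum with
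$v_I\in(\cP(I_-)\oplus\cP(I_+))\otimes V$. With $C$ depending only on $p$,
\begin{enumerate}
\item[(a)] $\norm v_B^2\le C\sum_I\tau_I^{-1}\norm{v_I}_0^2$;
\item[(b)] $\norm v_\cV^2\le C\sum_I\norm{v_I}_\cV^2$ if $\int v_I\,dt=0$ for
all $I$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $v^l:=\sum_{I\in\cD_l}v_I$. Since $(P_{k+1}-P_k)v^l=0$ for $l<k$, we have
\[
 \tau_k^{-1/2}\norm{(P_{k+1}-P_k)v}_0
 \le\sum_{l\ge k}2^{-(l-k)/2}\tau_l^{-1/2}\norm{v^l}_0 .
\]
The bound for $k=0$ also holds for $P_0v$, and Young's convolution inequality
gives (a). For (b) let $l>k$. On each interval of $\cD_l$ the function $v^k$ is
a polynomial and $v^l$ has mean zero. Poincar\'e's inequality and the inverse
inequality give
\[
 \Big|\int(v^k,v^l)_V\,dt\Big|\le\tau_l\norm{(v^k)'}_\cV\norm{v^l}_\cV
 \le C2^{k-l}\norm{v^k}_\cV\norm{v^l}_\cV ,
\]
and we sum over $k$ and $l$.
\end{proof}

The next lemma provides the functions that the cycle relaxes.

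\begin{lemma}\label{ends}
For $p\ge1$, each of $\cP(I)$ and $\cW(I)$ has a basis whose members satisfy
$\theta(a_I^+)=0$ or $\theta(b_I)=0$.
\end{lemma}
\begin{proof}
It suffices to show that the two endpoint evaluations are linearly independent,
since their kernels then span the space. This is clear for $\cP(I)$. Suppose
that $\beta_1\theta(a_I^+)+\beta_2\theta(b_I)$ vanishes on $\cW(I)$. On
$\cP(I_-)\oplus\cP(I_+)$ this functional then equals $\int q\theta\,dt$ for some
$q\in\cP(I)$. So $q$ is orthogonal to all polynomials of degree less than $p$,
both on $I_-$ with weight $t-a_I$ and on $I_+$ with weight $b_I-t$. It therefore
has $p$ zeros in the interior of each half. As $2p>p$, we get $q=0$ and
$\beta_1=\beta_2=0$.
\end{proof}

\section{Multigrid method}\label{MG}\label{sec:mg}

We assume $p\ge1$ until Section~\ref{sec:p0}. The spatial solvers are given by
scalar products $C_I^V$ on $V_I$ and $C_I^Y$ on $Y_I$, of which only the
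inverses are applied. They are compared with the norm of a backward Euler step,
\[
 \norm v_I^2:=\norm v^2+\tau_I\norm v_V^2 .
\]
By \eqref{X}, every $u\in X$ has a representation
\begin{equation}\label{rep}
 u=x+y,\qquad x=y_{I_0}+\sum_Ix_I,\qquad y=\sum_{I\ne I_0}y_I,
\end{equation}
with $x_I\in\cW(I)\otimes V_I$ and $y_I\in\cP(I)\otimes Y_I$. For the family
$(y_I)_{I\neq I_0}$ we put
\[
 N(y)^2:=\sum_{I\ne I_0}\tau_I^{-1}\int_IC_I^Y(y_I,y_I)\,dt .
\]

\begin{assumption}\label{ass}
There is a constant $\gamma\ge1$ with the following properties.
\begin{enumerate}
\item[(i)] $\norm v_I^2\le C_I^V(v,v)\le\gamma\norm v_I^2$ on $V_I$, and the
same holds for $C_{I_0}^Y$ on $Y_{I_0}$. For $I\ne I_0$ we have
$\norm v_I^2\le C_I^Y(v,v)$ on $Y_I$.
\item[(ii)] $\norm y_\cV^2\le\gamma N(y)^2$ for all families $(y_I)$, and every
$u\in X$ has a representation \eqref{rep} with
$N(y)^2\le\gamma\norm u_\cV^2$.
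\end{enumerate}
\end{assumption}

In the static case (ii) is void, and (i) holds with $\gamma=1$ for exact solves.
For changing meshes we verify the assumption in Section~\ref{sec:fe}.

Fix bases of $\cP((0,1])$ and $\cW((0,1])$ as in Lemma~\ref{ends}, and carry
them to every $I$ by the affine change of variable, without scaling their
values. A basis function is called \emph{descending} if it vanishes at the left
end, and \emph{ascending} otherwise. Ascending functions vanish at the right
end. We list
\begin{quote}
first all descending functions, from level $M$ to level $0$,\\
then all ascending functions, from level $0$ to level $M$.
\end{quote}
Within a level we follow a fixed order of the reference functions. This gives a
list $\theta_1,\dots,\theta_n$. If $\theta_i$ is a basis function of $\cW(I)$ we
set $(Z_i,C_i):=(V_I,C_I^V)$. If it is a basis function of $\cP(I)$ we set
$(Z_i,C_i):=(Y_I,C_I^Y)$. Finally, let $k_{ij}:=K(\theta_j,\theta_i)$.

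\medskip\noindent\textbf{V-cycle with damping parameter $\omega>0$.}
Given $u\in X$, find for $i=1,\dots,n$ the function $z_i\in Z_i$ with
\begin{equation}\label{cycle}
 C_i(z_i,w)=\omega\Big[r(u;\theta_iw)-\sum_{j<i}(k_{ij}-k_{ji})(z_j,w)\Big]
 \qquad\forall w\in Z_i .
\end{equation}
Then set $u^+:=u+\sum_i\theta_iz_i$.
\medskip

The nonlinear residual is evaluated once per cycle. For two descending or two
ascending functions on disjoint intervals, \eqref{K} gives $k_{ij}=k_{ji}=0$.
All intervals of a level can therefore be treated simultaneously, and a cycle
consists of $2(p+1)(M+1)$ rounds of independent spatial solves. Within each half
of the cycle only nested intervals are coupled, so the sums in \eqref{cycle} are
accumulated by restriction and prolongation. The spaces $\cW(I)\otimes V_I$ are
mutually orthogonal subspaces of $X$. Hence the problems on the spaces $V_I$
have at most $\dim X$ unknowns altogether.

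\section{Convergence analysis}\label{sec:ana}

Assumption~\ref{ass} is in force throughout this section. We write
$a\lesssim b$ if $a\le Cb$ with $C$ depending only on $p$ and $\gamma$. For
$\bm z=(z_i)\in Z_1\times\dots\times Z_n$ let
\[
 \cE\bm z:=\sum_i\theta_iz_i\in X,\qquad |\bm z|_C^2:=\sum_iC_i(z_i,z_i).
\]
Lemma~\ref{synth}(a) and Assumption~\ref{ass} give
\begin{equation}\label{yX}
 \norm y_X\lesssim N(y).
\end{equation}

\subsection{Smoothing analysis}

We first identify the norm that belongs to the generating system.

\begin{lemma}\label{frame}
We have $\norm{\cE\bm z}_X\lesssim|\bm z|_C$, and each $u\in X$ equals
$\cE\bm z$ for some $\bm z$ with $|\bm z|_C\lesssim\norm u_X$.
\end{lemma}
\begin{proof}
Vectors $\bm z$ correspond to representations \eqref{rep}. The terms of $x$ are
orthogonal in time, and $x_I=(P_{k+1}-P_k)x$ on $I\in\cD_k$. By
Assumption~\ref{ass}(i), $|\bm z|_C^2$ is therefore equivalent to
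$\norm x_X^2+N(y)^2$. The first claim now follows from \eqref{yX}. For the
second we take the representation of Assumption~\ref{ass}(ii) and use
$\norm x_X\le\norm u_X+\norm y_X$.
\end{proof}

The matrix $(k_{ij})$ has entries of size one between arbitrarily distant
levels, because a coarse function can jump at an endpoint of a fine one. The
order of the V-cycle puts all of these entries below the diagonal.

\begin{lemma}\label{tri}
There is a constant $c_1=c_1(p)$ such that the symmetric form
\[
 H(\bm z,\bm w):=\sum_ik_{ii}(z_i,w_i)
 +\sum_{j>i}k_{ij}\big[(z_j,w_i)+(z_i,w_j)\big]
\]
satisfies $|H(\bm z,\bm z)|\le c_1|\bm z|_C^2$.
\end{lemma}
\begin{proof}
Let $j\ge i$, and let $\theta_i$ and $\theta_j$ belong to the intervals $I$ and
$J$. If $I=J$, then $|k_{ij}|\le C(p)$ by scaling. If $I\ne J$, the ordering
leaves two cases.

\emph{Case 1: $\theta_i$ is descending and $\tau_I\le\tau_J$.} Then $\theta_j$
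is a polynomial on $I$ and $\theta_i(a_I^+)=0$. The first expression in
\eqref{K} gives $k_{ij}=\int_I\theta_j'\theta_i\,dt$.

\emph{Case 2: $\theta_j$ is ascending and $\tau_J\le\tau_I$.} Then $\theta_i$
is a polynomial on $J$ and $\theta_j(b_J)=0$. The second expression gives
$k_{ij}=-\int_J\theta_j\theta_i'\,dt$.

In both cases $k_{ij}=0$ unless the intervals are nested, and then $|k_{ij}|$ is
at most $C(p)$ times the ratio of the smaller to the larger length. We conclude
with \eqref{tree} and $\norm{z_i}^2\le C_i(z_i,z_i)$.
\end{proof}

As a consequence, one cycle solves an implicit problem for the time derivative
exactly.

\begin{corollary}\label{prox}
Let $\omega\le1/(2c_1)$ and
$D(\bm z,\bm w):=\omega^{-1}\sum_iC_i(z_i,w_i)-H(\bm z,\bm w)$. Then $D$ is a
scalar product, and its norm satisfies
\begin{equation}\label{Dnorm}
 \frac1{2\omega}|\bm z|_C^2\le|\bm z|_D^2\le\frac3{2\omega}|\bm z|_C^2 .
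\end{equation}
The vector $\bm z$ computed in \eqref{cycle} solves
\begin{equation}\label{implicit}
 D(\bm z,\bm w)+K(\cE\bm z,\cE\bm w)=r(u;\cE\bm w)\qquad\forall\bm w .
\end{equation}
\end{corollary}
\begin{proof}
Lemma~\ref{tri} gives \eqref{Dnorm}. Since
$K(\cE\bm z,\cE\bm w)=\sum_{i,j}k_{ij}(z_j,w_i)$, we have
\[
 K(\cE\bm z,\cE\bm w)-H(\bm z,\bm w)=\sum_{j<i}(k_{ij}-k_{ji})(z_j,w_i).
\]
Thus \eqref{implicit} is a restatement of \eqref{cycle}.
\end{proof}

\subsection{Stability analysis}

The energy identity \eqref{accretive} does not control $\norm\cdot_B$. For this
we need a test function that lies in $X$, whatever the local refinement.

Let $\rho_I\in\cP(I)$ be the Radau polynomial $\frac12(L_p+L_{p-1})$, where
$L_j$ is the Legendre polynomial on $I$ with $L_j(b_I)=1$. Then
$\rho_I(a_I^+)=0$ and $\rho_I(b_I)=1$, and $\rho_I$ is orthogonal to the
polynomials of degree at most $p-2$. Define
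\[
 m_I(z):=\int_Iz\rho_I'\,dt,\qquad S_I(z):=z(b_I)-m_I(z),\qquad
 d_I(z):=S_I(z)-S_{I_+}(z)=m_{I_+}(z)-m_I(z).
\]
By \eqref{K},
\begin{equation}\label{KS}
 K(z,\rho_Iw)=(S_I(z),w).
\end{equation}
If $z$ is a polynomial of degree at most $p$ on $I$, with coefficient $c$ of
$t^p$, then integration by parts gives
\begin{equation}\label{poly}
 S_I(z)=\int_Iz'\rho_I\,dt=\beta_p\,c\,\tau_I^p,\qquad
 d_I(z)=(1-\alpha)\beta_p\,c\,\tau_I^p,\qquad\alpha:=2^{-p},
\end{equation}
with a constant $\beta_p\neq0$. In particular $(S_I(z))_I$ and $(d_I(z))_I$ lie
in $\ell^2$ for every $z\in X$.

We complete the functionals $d_I$ to a set that controls $\norm\cdot_B$. Let
$\cW^\circ(I)$ be the space $\cW(I)$ for the degree $p-1$; it has dimension $p$.
By \eqref{poly}, $d_I$ is integration against an element of $\cW^\circ(I)$ which
is not orthogonal to $t^p$. Hence $\cW^\circ(I)\cap\cW(I)$ has dimension $p-1$,
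and together with this element it spans $\cW^\circ(I)$.

Choose $\Psi_{I,1},\dots,\Psi_{I,p-1}$, affine copies of fixed reference
functions, which are continuous, vanish at $a_I$, and whose derivatives form a
basis of $\cW^\circ(I)\cap\cW(I)$. They vanish at $b_I$ and have mean zero,
since their derivatives are orthogonal to $1$ and $t$. In the same way choose a
basis $\Phi_1,\dots,\Phi_{p-1}$ of the polynomials in $\cP(I_0)$ that vanish at
both ends. Let $g(z)$ be the sequence of all the moments
\[
 g_{I,j}(z):=\int z\Psi_{I,j}'\,dt,\qquad g_j(z):=\int z\Phi_j'\,dt .
\]
It is empty for $p=1$. Since $\Psi_{I,j}'\in\cW(I)$ and $\Phi_j'\in\cP(I_0)$, we
have $\norm{g(z)}\lesssim\norm z_B$.

\begin{lemma}\label{coeff}
For $z\in X$ we have
$\norm z_B^2\lesssim\norm{d(z)}^2+\norm{g(z)}^2+\norm{m_{I_0}(z)}^2$.
\end{lemma}
\begin{proof}
Let $Q_k$ be the projection $P_k$ for the degree $p-1$, and let
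$\delta_k:=\tau_k^{-1}\norm{(Q_{k+1}-Q_k)z}_0^2$. By the choice of the
functionals and scaling,
\[
 \sum_k\delta_k\lesssim\norm{d(z)}^2+\norm{g(z)}^2,\qquad
 \tau_0^{-1}\norm{Q_0z}_0^2\lesssim\norm{m_{I_0}(z)}^2+\norm{g(z)}^2 .
\]
Moreover,
\[
 \tau_k^{-1}\norm{(P_{k+1}-P_k)z}_0^2\le\tau_k^{-1}\norm{z-Q_kz}_0^2
 =\sum_{l\ge k}2^{k-l}\delta_l ,
\]
and $\norm{P_0z}_0^2\le\norm{Q_0z}_0^2+\norm{z-Q_0z}_0^2$. Summing over $k$
gives the claim.
\end{proof}

The positivity we need comes from a summation by parts on the tree $\cD$.

\begin{lemma}\label{chain}
Let $0\le\alpha\le\frac12$, and let $s$ and $\eta$ be $V$-valued sequences on
$\cD$ with $\norm s,\norm\eta<\infty$. Put $d_I:=s_I-s_{I_+}-\eta_I$,
$w_{I_0}:=d_{I_0}$, and $w_I:=d_I-\alpha d_{\hat I}$ for $I\ne I_0$. Then
\[
 \sum_I\big(s_I,w_I+(1-\alpha)\eta_I\big)
 \ge\tfrac14\norm{s_{I_0}}^2+\tfrac12\norm d^2-\norm d\norm\eta .
\]
\end{lemma}
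\begin{proof}
We collect the terms with the same $d_I$ and use $s_I-s_{I_+}=d_I+\eta_I$. The
left hand side becomes
\[
 \sum_I\Big[(s_I-\alpha s_{I_+},s_I-s_{I_+})-\alpha(s_{I_-},d_I)
 -\alpha(d_I+\eta_I,\eta_I)\Big].
\]
The first product equals
$\frac{1-\alpha}2(\norm{s_I}^2-\norm{s_{I_+}}^2)
+\frac{1+\alpha}2\norm{d_I+\eta_I}^2$. Every interval other than $I_0$ is a left
or a right half, so
$\sum_I(\norm{s_I}^2-\norm{s_{I_+}}^2)=\norm{s_{I_0}}^2+\sum_I\norm{s_{I_-}}^2$.
The sum is therefore equal to
\[
 \tfrac{1-\alpha}2\norm{s_{I_0}}^2+\sum_I\Big[\tfrac{1-\alpha}2\norm{s_{I_-}}^2
 -\alpha(s_{I_-},d_I)+\tfrac{1+\alpha}2\norm{d_I}^2+(d_I,\eta_I)
 +\tfrac{1-\alpha}2\norm{\eta_I}^2\Big].
\]
The first three terms in the bracket add up to at least
$\frac{1-2\alpha^2}{2(1-\alpha)}\norm{d_I}^2\ge\frac12\norm{d_I}^2$.
\end{proof}

We write $\norm{Ku}_{X'}:=\sup_{0\ne v\in X}K(u,v)/\norm v_X$.

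\begin{theorem}\label{stab}
Every $u\in X$ satisfies
$\norm u_X\lesssim\norm{Ku}_{X'}+\norm u_\cV+\norm{u(T)}$.
\end{theorem}
\begin{proof}
Take the representation $u=x+y$ of Assumption~\ref{ass}(ii) and write
$N:=N(y)$. Then
\begin{equation}\label{xN}
 N+\norm x_\cV+\norm y_X\lesssim\norm u_\cV ,
\end{equation}
so it remains to bound $\norm x_B$. Let $d_I:=d_I(x)$, and let $w_I$ be as in
Lemma~\ref{chain}. Put $\eta_I:=y_I(b_I)$ for $I\ne I_0$ and $\eta_{I_0}:=0$. We
construct a test function in four parts.

\emph{Step 1: the function $v_1:=\sum_I\rho_Iw_I$.} We have $d_I(x_J)=0$ if $J$
is disjoint from $I$. This also holds if $J\subsetneq I$, because the kernel of
$d_I$ is then a polynomial on $J$. By \eqref{poly}, $d_I-\alpha d_{\hat I}$
annihilates the polynomials of degree $p$ on $\hat I$. Hence $w_I$ depends only
on $x_I$ and $x_{\hat I}$, or on $x_{I_0}$ and $y_{I_0}$ if $I=I_0$. It follows
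that $\norm w\lesssim\norm x_B$. Also $\norm d\lesssim\norm x_B$, since
$\norm d\le\norm w+\sqrt2\alpha\norm d$. Regrouping the sum gives
\[
 v_1=\rho_{I_0}d_{I_0}(y_{I_0})+\sum_I\Gamma_I,\qquad
 \Gamma_I:=\rho_Id_I(x_I)
 +\sum_\pm\rho_{I_\pm}\big(d_{I_\pm}(x_I)-\alpha d_I(x_I)\big).
\]
The function $\Gamma_I$ lies in $(\cP(I_-)\oplus\cP(I_+))\otimes V_I$, which is
contained in $X$ by \eqref{X}. It is obtained from $x_I$ by a fixed linear map
acting in time. For $p\ge2$ it has mean zero.

\emph{Step 2: the function $v_2:=(1-\alpha)\sum_I\rho_I\eta_I$.} It lies in $X$,
and $\norm{v_2}_X\lesssim N$ by \eqref{yX}. Also $\norm\eta\lesssim N$. Define
\[
 s_I:=S_I(x)+\sum_{J\subset I,\ b_J=b_I}\eta_J ,
\]
so that $s_I-s_{I_+}=d_I+\eta_I$. With sums over $J\ne I_0$,
\[
 \kappa_I:=S_I(u)-s_I=\sum_{J\supsetneq I}S_I(y_J)-\sum_{J\subset I}m_I(y_J).
\]
Each term is bounded by $C\tau_J^{-1/2}\norm{y_J}_0$ times the ratio of the
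smaller to the larger of $\tau_I$ and $\tau_J$. For the first sum this follows
from \eqref{poly}, and for the second from $|\rho_I'|\lesssim\tau_I^{-1}$. Thus
\eqref{tree} gives $\norm\kappa\lesssim N$. By \eqref{KS} and Lemma~\ref{chain},
\begin{equation}\label{step2}
 K(u,v_1+v_2)\ge\tfrac14\norm{s_{I_0}}^2+\tfrac12\norm d^2-CN(\norm x_B+N).
\end{equation}
We also have $d_I(y)=\eta_I+\kappa_I-\kappa_{I_+}$, so that
$\norm{d(y)}\lesssim N$.

\emph{Step 3: correction of the means.} For $p\ge2$ put $v_3:=0$. For $p=1$,
$m_I$ is the mean value on $I$. The space $\cW(I)$ is then spanned by the two
functions whose values at the ends of $I_-$ and $I_+$ are $(1,-1;-1,1)$ and
$(1,-2;2,-1)$. For these the triple $(d_I,d_{I_-},d_{I_+})$ equals
$(0,-\frac12,\frac12)$ and $(\frac12,-\frac34,-\frac34)$, respectively. With
$o_I:=d_I(x_I)\in V_I$ we obtain
\[
 d_{I_-}(x_I)+d_{I_+}(x_I)=-3o_I,\qquad\int\Gamma_I\,dt=-\tfrac12\tau_Io_I .
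\]
Let $\chi_I$ be the hat function on $I$ with peak value one, and let
$v_3:=\sum_I\chi_Io_I\in X$. Then $\Gamma_I+\chi_Io_I$ has mean zero, and
$K(u,v_3)=2\sum_I(d_I(u),o_I)$ by \eqref{K}.

For $I\in\cD_k$ let $q_I:=d_I-o_I=d_I(P_kx)$. By \eqref{poly},
$q_{I_\pm}=\frac12q_I+d_{I_\pm}(x_I)$, and hence
\[
 q_{I_-}+q_{I_+}=q_I-3o_I=4q_I-3d_I .
\]
Therefore $4\norm q\le3\norm d+\sqrt2\norm q$, which implies
$\norm q\le\frac76\norm d$. We conclude that
\begin{equation}\label{step3}
 K(u,v_3)\ge2\big(\norm d^2-\norm d\norm q\big)-CN\norm x_B
 \ge-\tfrac13\norm d^2-CN\norm x_B .
\end{equation}

\emph{Step 4: the remaining moments.} Let
\[
 v_4:=-\sum_{I,j}\Psi_{I,j}\,g_{I,j}(x)-\sum_j\Phi_j\,g_j(x).
\]
Since $g_{I,j}(x)=g_{I,j}(x_I)\in V_I$ and $g_j(x)=g_j(y_{I_0})\in Y_{I_0}$, we
have $v_4\in X$. By \eqref{K} and \eqref{yX},
\begin{equation}\label{step4}
 K(u,v_4)\ge\norm{g(x)}^2-\norm{g(y)}\norm{g(x)}\ge\norm{g(x)}^2-CN\norm x_B .
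\end{equation}

Now put $v:=v_1+v_2+v_3+v_4\in X$. Apart from a polynomial built from
$y_{I_0}$, the function $v_1+v_3+v_4$ is a sum of mean free pieces, each
obtained from one $x_I$ by a fixed linear map. Lemma~\ref{synth} therefore gives
$\norm v_X\lesssim\norm x_X+N$. We add \eqref{step2}, \eqref{step3} and
\eqref{step4}, and we apply Lemma~\ref{coeff} with $m_{I_0}(x)=u(T)-s_{I_0}$.
This yields
\[
 \norm x_B^2\lesssim\norm{Ku}_{X'}(\norm x_B+\norm x_\cV+N)
 +N(\norm x_B+N)+\norm{u(T)}^2 .
\]
Young's inequality and \eqref{xN} complete the proof.
\end{proof}

Testing also with the difference of two functions gives the uniform stability of
the scheme.

\begin{corollary}\label{apost}
For all $u\in X$ we have
$\norm{u-u^\ast}_X\le C\sup_{0\neq v\in X}r(u;v)/\norm v_X$, where $C$ depends
only on $p,\gamma,\mu,\Lambda$.
\end{corollary}
\begin{proof}
Let $e:=u-u^\ast$ and let $R$ be the supremum. By \eqref{mono} and
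\eqref{accretive}, $\frac12\norm{e(T)}^2+\mu\norm e_\cV^2\le R\norm e_X$ and
$\norm{Ke}_{X'}\le R+\Lambda\norm e_\cV$. Theorem~\ref{stab} then gives
$\norm e_X\le C(R+(R\norm e_X)^{1/2})$.
\end{proof}

\subsection{V-cycle analysis}

We can now prove the main result.

\begin{theorem}\label{main}
Let $p\ge1$, and let \eqref{mono}, \eqref{X} and Assumption~\ref{ass} hold.
There is $\omega_0>0$, depending only on $p$, $\gamma$ and $\Lambda^2/\mu$, with
the following property. For each $\omega\in(0,\omega_0]$ there are a norm
$\tnorm\cdot$ on $X$ and a number $\varrho<1$ such that the V-cycle
\eqref{cycle} satisfies
\[
 \tnorm{u^+-u^\ast}\le\varrho\,\tnorm{u-u^\ast}\qquad\text{for all }u\in X .
\]
The norm $\tnorm\cdot$ is equivalent to $\norm\cdot_X$. The factor $\varrho$ and
the constants of equivalence depend only on $p,\gamma,\mu,\Lambda$ and $\omega$.
\end{theorem}
\begin{proof}
By Lemma~\ref{frame} there is $c_2=c_2(p,\gamma)$ with
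$\norm{\cE\bm z}_\cV^2\le c_2|\bm z|_C^2$. Set
\[
 \omega_0:=\min\Big\{\frac1{2c_1},\frac\mu{4c_2\Lambda^2}\Big\},\qquad
 \tnorm v:=\min\{|\bm w|_D:\cE\bm w=v\}.
\]
The equivalence of the norms follows from Lemma~\ref{frame} and \eqref{Dnorm}.

Let $e:=u-u^\ast$, and choose $\bm e$ with $\cE\bm e=e$ and
$|\bm e|_D=\tnorm e$. Put $\bm e^+:=\bm e+\bm z$, with $\bm z$ from
\eqref{cycle}. Then $\cE\bm e^+=e^+:=u^+-u^\ast$. With
$G(v):=\int_0^T\langle A(t,u)-A(t,u^\ast),v\rangle\,dt$ we have
$r(u;v)=-K(e,v)-G(v)$. So \eqref{implicit} reads
\begin{equation}\label{erreq}
 D(\bm z,\bm w)=-K(e^+,\cE\bm w)-G(\cE\bm w)\qquad\forall\bm w .
\end{equation}
We choose $\bm w=\bm e^+$ and use \eqref{accretive} and \eqref{mono}:
\begin{align*}
 |\bm e^+|_D^2-|\bm e|_D^2+|\bm z|_D^2
 &=2D(\bm z,\bm e^+)=-2K(e^+,e^+)-2G(e)-2G(\cE\bm z)\\
 &\le-\norm{e^+(T)}^2-\mu\norm e_\cV^2
 +\frac{\Lambda^2}\mu\norm{\cE\bm z}_\cV^2 .
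\end{align*}
By \eqref{Dnorm} and the choice of $\omega_0$, the last term is at most
$\frac12|\bm z|_D^2$. Hence
\begin{equation}\label{decr}
 \tnorm{e^+}^2+\delta\le\tnorm e^2,\qquad
 \delta:=\tfrac12|\bm z|_D^2+\mu\norm e_\cV^2+\norm{e^+(T)}^2 .
\end{equation}

It remains to bound $e^+$ by $\delta$. In the following, $C$ depends only on
$p,\gamma,\mu,\Lambda,\omega$. Equation \eqref{erreq} and the equivalence of the
norms give
\[
 \norm{Ke^+}_{X'}\le C|\bm z|_D+\Lambda\norm e_\cV\le C\sqrt\delta .
\]
Moreover, $\norm{e^+}_\cV\le\norm e_\cV+\norm{\cE\bm z}_\cV\le C\sqrt\delta$.
Theorem~\ref{stab} now shows that $\tnorm{e^+}^2\le C_\ast\delta$ with a
constant $C_\ast$ of the same kind. Inserting this into \eqref{decr} proves the
claim with $\varrho^2=C_\ast/(1+C_\ast)$.
\end{proof}

\subsection{Piecewise constants}\label{sec:p0}

Lemma~\ref{ends} fails for $p=0$. In the static case we can use the position of
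an interval in its parent instead. The functions $\theta_i$ are now $1_{I_0}$
and the Haar functions $h_I:=1_{I_+}-1_{I_-}$. We call $h_I$ descending if $I$
is a right half, and we call all other functions ascending. The cycle
\eqref{cycle} is otherwise unchanged.

\begin{theorem}\label{p0}
In the static case, Theorem~\ref{stab}, Corollary~\ref{apost} and
Theorem~\ref{main} also hold for $p=0$.
\end{theorem}
\begin{proof}
Lemma~\ref{frame} is unchanged. In Case~1 of Lemma~\ref{tri}, $k_{ij}\ne0$
requires a jump of $\theta_j$ at $a_I$, which is the midpoint of $\hat I$. So
$J$ is the parent or the sibling of $I$. Case~2 is symmetric, with $b_J$ in
place of $a_I$. Hence Lemma~\ref{tri} and Corollary~\ref{prox} hold, and it
suffices to prove Theorem~\ref{stab}.

Write $u=\bar u+\sum_Ih_Ix_I$, where now $x_I\in V_I$. Then
$\norm u_B^2=\norm{\bar u}^2+\norm x^2$. Let $m_I$ be the mean of $u$ on $I$ and
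$t_I$ the midpoint of $I$, and put
\[
 S_I:=u(b_I)-m_I,\qquad\sigma_I:=u(t_I)-m_I .
\]
Then $S_I=S_{I_+}+x_I$, $S_{I_-}=\sigma_I+x_I$ and
$K(u,1_{I_+}w)=(S_I-\sigma_I,w)$. As in Lemma~\ref{chain},
$2\sum_I(S_I,x_I)=\norm{S_{I_0}}^2+\sum_I\norm{S_{I_-}}^2+\norm x^2$. For
$v_1:=\sum_I1_{I_+}x_I\in X$ this gives
\[
 K(u,v_1)=\tfrac12\norm{u(T)-\bar u}^2+\tfrac12\norm\sigma^2+\norm x^2 .
\]

For $I\ne I_0$ let $I^\circ$ be the half of $I$ adjacent to $t_{\hat I}$. Let
$w_I$ be $\frac1{16}$ times the sum of the $x_J$ over the $16$ descendants $J$
four levels below $I$. Then $w_I\in V_I$ by nestedness, and
$\norm w\le\frac14\norm x$. Put $v_2:=\sum_{I\ne I_0}1_{I^\circ}w_I\in X$. We
have
\[
 K(u,1_{I^\circ}w_I)=\pm\big(u(t_I)-u(t_{\hat I}),w_I\big),\qquad
 u(t_I)-u(t_{\hat I})=\sigma_I-\sigma_{\hat I}\pm x_{\hat I},
\]
and therefore
\[
 |K(u,v_2)|\le\tfrac14\big((1+\sqrt2)\norm\sigma+\sqrt2\norm x\big)\norm x
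 \le\tfrac12\norm\sigma^2+\tfrac23\norm x^2 .
\]
For $v:=v_1-v_2$ we obtain
$K(u,v)\ge\frac12\norm{u(T)-\bar u}^2+\frac13\norm x^2$.

Lemma~\ref{synth}(a) gives $\norm v_B\lesssim\norm x$. The part of $v$ that
stems from the $x_J$ with $J\in\cD_k$ is constant on the intervals of
$\cD_{k+1}$. For $k\ge5$ it has mean zero on the intervals of $\cD_{k-4}$. Parts
that are at least five levels apart are thus orthogonal, and
$\norm v_\cV\lesssim\norm u_\cV$. Hence
$\norm u_B^2\lesssim\norm{Ku}_{X'}\norm u_X+\norm{u(T)}^2$, which implies the
estimate of Theorem~\ref{stab}.
\end{proof}

\section{Finite element example}\label{sec:fe}

Let $\Omega\subset\mathbb R^\nu$ be a Lipschitz polyhedron. We take
$V=H_0^1(\Omega)$ with $\norm v_V=\norm{\nabla v}_{L^2}$, and $(\cdot,\cdot)$ is
the $L^2$ product. Condition \eqref{mono} covers
$A(t,u)=-\operatorname{div}a(\cdot,t,\nabla u)$ for any measurable flux $a$ that
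is uniformly strongly monotone and Lipschitz continuous in its last argument.

We use conforming, uniformly shape regular simplicial meshes $\cT$, and Lagrange
spaces $U(\cT)\subset V$ of a fixed degree $p_x\ge1$. A \emph{refinement step}
passes from one such mesh to another by bisecting each element at most a fixed
number of times. An interior node of the new mesh is \emph{changed} if it lies
in a closed element that is refined in this step. All other interior nodes keep
their nodal basis functions.

An adaptive space-time mesh assigns to each $I$ a mesh $\cT_I$ and a closed set
$\Omega_I$, the region in which the time step is at most $\tau_I$. The mesh
$\cT_I$ arises from $\cT_{\hat I}$ by finitely many refinement steps, possibly
none. We have $\Omega_{I_0}=\overline\Omega$, and
$\Omega_{I_-}=\Omega_{I_+}\subset\Omega_I$ is a union of elements of $\cT_I$.
Only finitely many $\Omega_I$ are nonempty. For every element $E$ that is
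refined on the way from $\cT_{\hat I}$ to $\cT_I$ we require:
\begin{enumerate}
\item[(G1)] $E$ does not meet the closure of $\Omega\setminus\Omega_I$;
\item[(G2)] $\operatorname{diam}(E)^2\le C_0\tau_I$.
\end{enumerate}
Condition (G1) is a buffer of the kind used in adaptive mesh refinement
\cite{BO}. The prisms $E\times I$ with $E\in\cT_I$, $E\subset\Omega_I$ and
$E\not\subset\Omega_{I_+}$ partition the space-time cylinder. Let $X$ consist of
all functions in $L^2(0,T;V)$ which, on each prism, are polynomials of degree at
most $p$ in time and $p_x$ in space.

\begin{remark}\rm
Global time steps correspond to $\Omega_I\in\{\overline\Omega,\emptyset\}$, and
(G1) is then void. If the meshes of the time steps come from a common bisection
hierarchy, let $\cT_I$ be the finest common coarsening of those used in $I$. An
element as in (G2) is then refined throughout $I$ but not throughout $\hat I$.
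So (G2) holds if every element that is refined in only one of two consecutive
steps has a squared diameter of at most $C_0$ times the longer step. It is a
weaker condition, since $I$ may contain any number of steps.
\end{remark}

We set $Y_{I_0}:=U(\cT_{I_0})$ and
$V_I:=\{v\in U(\cT_I):v=0\text{ outside }\Omega_{I_+}\}$. For $I\ne I_0$ let
$Y_I$ be spanned by the nodal functions $\varphi_i$ of the changed nodes of all
steps from $\cT_{\hat I}$ to $\cT_I$. With
$h_i:=\operatorname{diam}\operatorname{supp}\varphi_i$ we put
\[
 C_I^Y(v,v):=c_0\tau_I\min\Big\{\sum_ia_i^2h_i^{\nu-2}:
 v=\sum_ia_i\varphi_i\Big\}.
\]
The inverse of this form is an additive point Jacobi step. It maps a functional
$F$ to $(c_0\tau_I)^{-1}\sum_ih_i^{2-\nu}F(\varphi_i)\varphi_i$.

We also need Scott--Zhang projections \cite{ScottZhang}
$\Pi:L^2(\Omega)\to U(\cT)$. At an interior node $\zeta$, let $(\Pi v)(\zeta)$
be the value of the $L^2$-projection of $v$ onto the polynomials of degree $p_x$
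on an element $E_\zeta\ni\zeta$. In a refinement step we choose $E_\zeta$ anew
only at the changed nodes. The difference of two consecutive projections is then
a combination of the changed nodal functions.

The following estimates are classical in local multilevel theory, see
\cite{CNX}. We include a proof in the form needed here.

\begin{lemma}\label{bpx}
Consider a finite sequence of refinement steps, and let $i$ run over the changed
nodes of all steps. With $C$ depending only on $\Omega$, $p_x$, the shape
regularity and the number of bisections per step,
\begin{enumerate}
\item[(a)] $\norm{\sum_ia_i\varphi_i}_V^2
+(\max_ih_i)^{-2}\norm{\sum_ia_i\varphi_i}^2\le C\sum_ia_i^2h_i^{\nu-2}$ for all
real $a_i$;
\item[(b)] $\sum_ia_i^2h_i^{\nu-2}\le C\norm v_V^2$ if $v\in V$ and the $a_i$
are the nodal values of the differences of consecutive projections of $v$.
\end{enumerate}
\end{lemma}
\begin{proof}
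We extend functions by zero and group the indices by
$2^{-l-1}<h_i\le2^{-l}$. A changed node lies in a refined element of comparable
size, and each element is refined only once. So within a group, the balls of
radius $Ch_i$ around the nodes have bounded overlap.

(a) Let $v_l$ and $s_l^2$ be the contributions of group $l$ to
$\sum a_i\varphi_i$ and $\sum a_i^2h_i^{\nu-2}$. Bounded overlap gives
$\norm{v_l}\le C2^{-l}s_l$, and the $L^2$ bound follows by a geometric sum.
Since $\nabla\varphi_i$ is piecewise polynomial, bounded overlap also gives
\[
 \norm{\nabla v_l(\cdot+\xi)-\nabla v_l}_{L^2}^2\le C\min\{1,2^l|\xi|\}s_l^2 .
\]
Hence $|v_l|_{H^{5/4}}\le C2^{l/4}s_l$, and by interpolation
$|v_l|_{H^{3/4}}\le C2^{-l/4}s_l$. For $j\ge l$ we get
$|(v_l,v_j)_V|\le C2^{-(j-l)/4}s_ls_j$, and we sum over $j$ and $l$.

(b) The value $a_i$ depends only on $v$ in a ball $B_i$ of radius $Ch_i$. For an
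affine function $q$ it is a combination of values of $q$ at nearby boundary
nodes. If there is such a node, a fixed fraction of $B_i$ lies outside $\Omega$,
where $v=0$. In all cases it follows that
\[
 a_i^2h_i^{\nu-2}\le Ch_i^{-2}\inf_{q\text{ affine}}\norm{v-q}_{L^2(B_i)}^2 .
\]
Let $v^l$ be the part of $v$ with frequencies at most $2^l$. For $i$ in group
$l$, the right hand side is at most
$C(4^l\norm{v-v^l}_{L^2(B_i)}^2+4^{-l}\norm{\nabla^2v^l}_{L^2(B_i)}^2)$. We sum
over $i$ by bounded overlap, and over $l$ by Plancherel's theorem.
\end{proof}

\begin{theorem}\label{fe}
Let $p\ge1$, and let \eqref{mono}, {\rm(G1)} and {\rm(G2)} hold. Let $C_I^V$ and
$C_{I_0}^Y$ satisfy Assumption~\ref{ass}{\rm(i)} with a constant $\gamma_0$, and
let $c_0:=C(1+C_0)$ with a sufficiently large constant $C$ as in
Lemma~\ref{bpx}. Then $X$ has the form \eqref{X}, and Assumption~\ref{ass} holds
with $\gamma$ depending only on $\gamma_0$, $C_0$ and $C$. In particular, the
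V-cycle converges uniformly in the sense of Theorem~\ref{main}.
\end{theorem}
\begin{proof}
A function in $\cP(I_\pm)\otimes V_I$ is polynomial on the prisms $E\times J$
with $J\subset I_\pm$, and it vanishes on all other prisms. So it lies in $X$.
By (G1) the functions in $Y_I$ are supported in $\Omega_I$, and in the same way
$\cP(I)\otimes Y_I\subset X$.

The $\varphi_i$ that span $Y_I$ satisfy $h_i^2\le CC_0\tau_I$ by (G2), so
Lemma~\ref{bpx}(a) gives $\norm v_I^2\le C_I^Y(v,v)$. For fixed $t$, the meshes
$\cT_I$ with $t\in I$ form a single sequence of refinement steps. Applying
Lemma~\ref{bpx}(a) to this sequence and integrating in $t$ gives
$\norm y_\cV^2\le\gamma N(y)^2$.

It remains to decompose a given $u\in X$. Let $\Pi_I$ be the projection that
belongs to $\cT_I$. For $I\in\cD_k$ define, on $I$,
\[
 x_I:=\Pi_I(P_{k+1}-P_k)u,\qquad y_I:=P_k(\Pi_I-\Pi_{\hat I})u,
\]
where $\Pi_{\hat I_0}:=0$. The function that equals $P_k\Pi_Iu$ on each
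$I\in\cD_k$ coincides with $u$ for large $k$. Telescoping in $k$ therefore gives
\eqref{rep}. Clearly $y_I\in\cP(I)\otimes Y_I$.

To show that $x_I\in\cW(I)\otimes V_I$, let $z$ be a value of $(P_{k+1}-P_k)u$
at a time in $I$. Outside $\Omega_{I_+}$ the function $u$ is polynomial in time
on $I$, so $z$ vanishes there. Let $\zeta$ be an interior node of $\cT_I$ in the
closure of $\Omega\setminus\Omega_{I_+}$. By (G1), $E_\zeta$ is not refined in
any $\cT_J$ with $J\subsetneq I$. Hence $z$ is a polynomial on $E_\zeta$, and
$(\Pi_Iz)(\zeta)=z(\zeta)=0$. This shows $\Pi_Iz\in V_I$, and \eqref{X} follows.

Finally, $P_k$ is an orthogonal projection in time for the scalar product
$C_I^Y$. With Lemma~\ref{bpx}(b) we obtain
\[
 N(y)^2\le\int_0^T\sum_{I\ni t,\ I\ne I_0}\tau_I^{-1}
 C_I^Y\big((\Pi_I-\Pi_{\hat I})u,(\Pi_I-\Pi_{\hat I})u\big)\,dt
 \le c_0C\norm u_\cV^2 .\qedhere
\]
\end{proof}

Each pair $(E,I)$ with $E\in\cT_I$ and $E\subset\Omega_I$ is either a prism or
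has successors on both halves of $I$. There are thus at most twice as many such
pairs as prisms. The total size of all spatial problems in a cycle is therefore
at most a constant times the number of prisms.

\section{Conclusions}\label{sec:con}

Under the assumptions of Theorems~\ref{main}, \ref{p0} and \ref{fe}, the DG
equations of a strongly monotone parabolic problem are solved by a stationary
V-cycle in time. It reduces the error by a factor $\varepsilon$ in
$O(\log(1/\varepsilon))$ cycles, from any initial guess, with local time steps
and on changing meshes. Each cycle needs one nonlinear residual and $O(M+1)$
rounds of spatial preconditioners. Their total size is proportional to the size
of the space-time problem.

Some questions are not settled here. Our constants depend on $p$ and on the
ellipticity constants. We have not optimized them or the damping threshold, and
we report no numerical experiments. We do not treat $p=0$ on changing meshes, or
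mesh changes that violate (G1) or (G2).

\end{document}
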